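# Honest Forests under Local Sparsity Have Quadratic Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately honest random forests can solve a conditional moment model with $d\gg n$ features when the solution depends on at most $k$ features near each point. The relevant features may change arbitrarily often across the domain. For Lipschitz targets, the best pointwise rate of an honest forest is $n^{-1/(2+D_k)}$, where $D_k$ is a certificate complexity and $D_k=\Theta(k^2)$. The lower bound holds for any splitting criterion, even one that knows the target. The upper bound is attained by a data-driven honest tree, which is asymptotically normal when undersmoothed. Other estimators can avoid the quadratic loss. A polynomial-time procedure, the *Cascade Lasso*, attains the minimax sup-norm rate $(\log(dn)/n)^{1/(2+k)}$ under an unknown, dependent feature distribution. With orthogonal moments, nuisance errors enter all of these guarantees at second order.

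## 1 Introduction

Heterogeneous treatment effects, like many other causal quantities, are solutions $\theta_0(x)$ of a conditional moment equation

$$\mathbb E[\psi(Z;\theta,h_0(X,W))\mid X=x]=0, \tag{1}$$

in which $X$ is a vector of $d$ features and $h_0$ is a nuisance function. Honest random forests are a standard way to solve such equations (Wager and Athey, 2018; Athey et al., 2019). Their appeal is that they can choose different features in different parts of the space.

The orthogonal random forest (ORF) of Oprescu, Syrgkanis and Wu (2019) combines forests with Neyman orthogonality. It accommodates high-dimensional controls $W$ whose coefficients are *locally sparse*, with a support that varies with $x$. Its analysis keeps $d$ fixed and makes no use of the splitting criterion. Up to logarithms, the resulting rate is $n^{-1/(2+2\alpha d)}$ for a constant $\alpha>7$.

This leaves open what the adaptivity of forests can achieve. We study the question by imposing local sparsity on the target itself, with no parametric form: near each point, $\theta_0$ depends on at most $k$ features. For Lipschitz targets and $k\ge2$, the answer is as follows.

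| Estimators | Optimal rate | Theorems |
|---|---|---|
| Honest forests, at a point | $n^{-1/(2+D_k)}$, with $D_k=\Theta(k^2)$ | 3.2, 4.1, 4.2 |
| All estimators, in sup norm | $(\log(dn)/n)^{1/(2+k)}$ | 5.2, 5.3 |

Here $D_k\ge 2k-1$ and $D_2=3$. Forests therefore escape the ambient dimension and support valid inference, but they miss the optimal rate by a power of $n$ for every $k\geq 2$.

The reason is that a leaf is a box. To have small bias, it must constrain the features that matter at $x$, and also those that would make other features matter nearby. The number of such features is a certificate size in the sense of query complexity. The Cascade Lasso avoids this cost by adding and subtracting overlapping boxes. It develops the local residualization idea of ORF: each local regression is residualized against the fits on larger boxes.

Adaptation of trees and forests to one *global* set of relevant features has been shown under various conditions (Biau, 2012; Syrgkanis and Zampetakis, 2020; Xu, Cai and Tan, 2026). The closest earlier results concern functions that are sparse on each piece of a partition. Kohler et al. (2019) treat neural networks, Jeong and Ročková (2023) Bayesian forests, and Xu, Ghosh and Tan (2026) optimal decision trees. These are integrated-error bounds that deteriorate with the number of pieces. Our bounds are pointwise or uniform, do not depend on the number or size of the pieces, and allow nuisance functions. In exchange, we require sparsity at every point, including where pieces meet.

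On the negative side, Lin and Jeon (2006) bound the error of nonadaptive forests, and Tan et al. (2022) show that single honest trees cannot exploit additivity. Our lower bound applies to arbitrarily large adaptive ensembles. Its combinatorial ingredient is the quadratic gap between unambiguous DNF width and certificate complexity. Balodis et al. (2021) proved this gap up to logarithms, and Pabbaraju (2026) removed the logarithms.

## 2 Locally Sparse Moment Models

We observe $n$ i.i.d. copies of $Z$, which contains $X\in[0,1]^d$. The target $\theta_0$ takes values in $\mathbb R^p$.

**Definition 2.1 (Local Sparsity).** A function $f$ on $[0,1]^d$ is *locally $k$-sparse* if every point has a neighborhood on which $f$ is a function of at most $k$ coordinates.

The neighborhoods may be arbitrarily small, and all $d$ coordinates may matter somewhere. For instance, $\sum_{j\ge2}\phi_j(x_1)x_j$ is locally 2-sparse when the $\phi_j$ have disjoint closed supports.

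"Every point" cannot be weakened to "almost every point". Outside a null set, $(1/4-\|x-x_0\|_\infty)_+$ depends locally on one coordinate, yet it cannot be distinguished from zero when $2^d\gg n$.

The nuisance estimate $\hat h$ is computed on an independent sample, and we condition on it throughout. We abbreviate $\psi(Z;\theta)=\psi(Z;\theta,\hat h(X,W))$ and set

$$m(x;\theta)=\mathbb E[\psi(Z;\theta)\mid X=x],\qquad \zeta=\sup_x\|m(x;\theta_0(x))\|.$$

The nuisance error enters our bounds through $\zeta$. If the moment is locally orthogonal and has bounded second derivatives in the nuisance, a Taylor expansion gives

$$\zeta=O\Big(\sup_x\mathbb E\big[\|\hat h-h_0\|^2\mid X=x\big]\Big);$$

see the proof of Theorem 4.3 in Oprescu et al. (2019).

**Assumption 2.2.** There are constants $k\geq1$, $\beta\in(0,1]$ and $L,\sigma,\kappa>0$ for which the following hold.

1. **Convex Loss.** $\psi=\nabla_\theta\ell$ for a loss $\ell(Z;\theta)$ that is convex in $\theta\in\mathbb R^p$.
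2. **Regular Score.** $\|\psi\|\le L$, and $\psi$ is $L$-Lipschitz in $\theta$.
3. **Curvature.** For each $x$, the function $\mathcal L(x;\theta)=\mathbb E[\ell(Z;\theta)\mid X=x]$ is $\sigma$-strongly convex on $\Theta=\{\|\theta\|\le2\}$.
4. **Sparse Signal.** $\theta_0$ is locally $k$-sparse and $\|\theta_0\|\le1$. If $x,x'$ differ only in coordinate $j$, then $\|\theta_0(x)-\theta_0(x')\|\le|x_j-x_j'|^\beta$.
5. **Features.** $X$ has a positive density $\mu$, and $\mu(x)\le\kappa\mu(x')$ whenever $x,x'$ differ in one coordinate.

The density is unknown and need not be smooth. Condition 5 is weaker than two-sided bounds on $\mu$. For example, it holds for any mixture of product laws whose marginal densities have fixed two-sided bounds. It implies that, for every set $S$ of coordinates,

$$\kappa^{-|S|}\mu_{-S}(x_{-S})\le\mu(x)\le\kappa^{|S|}\mu_{-S}(x_{-S}), \tag{2}$$

where $\mu_{-S}$ is the marginal density of the other coordinates. Least squares with bounded data is covered by taking a Huber loss with a sufficiently large threshold.

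Assumption 2.2 is in force from now on. The letter $C$ denotes constants that depend only on $(k,\beta,p,L,\sigma,\kappa)$, and never on $d$ or $n$. They grow quickly with $k$, and we have not optimized them. We write

$$K=\frac{k(k+1)}2,\qquad \epsilon_n=\Big(\frac{\log(dn)}n\Big)^{\beta/(2\beta+k)},$$

and assume $\log(dn)\le n$.

## 3 Honest Forests and Certificates

A forest for the target point $x$ has $B$ trees. Tree $b$ receives disjoint subsamples $S_b^1,S_b^2$, whose indices are chosen independently of the data. It produces an axis-parallel box containing $x$, called its leaf, and puts equal weights $a_{ib}$, summing to one, on the points of $S_b^2$ in the leaf. With $a_i=B^{-1}\sum_ba_{ib}$, the forest estimate minimizes $\sum_ia_i\ell(Z_i;\theta)$ over $\Theta$.

**Specification 1 (Honest Forest).** Each leaf is chosen in one of two ways.

- **(a) Splits from $S^1$.** A finite nested sequence of boxes containing $x$, beginning with the whole cube, is computed from $S_b^1$ and external randomness. The leaf is the smallest of these boxes that contains at least $r$ points of $S_b^2$. Any $1\le r\le|S_b^2|$ is allowed.
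- **(b) Splits that also see the features of $S^2$.** The leaf is any function of $S_b^1$, the features of $S_b^2$ and external randomness. It contains at least $C_kd\log n$ points of $S_b^2$, for a sufficiently large constant $C_k$.

There is no restriction on the splitting criterion, the subsample sizes or $B$, and the splits may depend on $x$. We do not cover trees that both inspect the features of $S^2$ when splitting and have leaves smaller than in (b). The balance constraint of ORF does inspect these features, so ORF as specified is covered when its leaf size satisfies (b).

**Definition 3.1 (Certificate).** A set $I$ of coordinates is a *certificate* for $f$ at $x$ if $f(y)=f(x)$ for all $y\in[0,1]^d$ with $y_I=x_I$. Let $\mathrm{cert}(f,x)$ be the least size of a certificate. Let $D_k$ be the supremum of $\mathrm{cert}(f,x)$ over all $d$, all locally $k$-sparse $f$ and all $x$.

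For example, take $u_0(t)=(1-3t)_+$ and $u_1(t)=(3t-2)_+$. The function

$$u_1(x_1)u_0(x_2)+u_1(x_2)u_0(x_3)+u_1(x_3)u_0(x_1)$$

is locally 2-sparse. At the origin, each of the three coordinates can change its value on its own, so a certificate there needs all three.

**Theorem 3.2 (Certificate Size).** A locally $k$-sparse function can be evaluated exactly by adaptively reading at most $K$ coordinates. Moreover,

$$\max\{2k-1,\ \lfloor k/9\rfloor^2\}\le D_k\le k(k+1)/2 .$$

**Splitting by certificates.** Our tree takes an integer $D$ with $\mathrm{cert}(\theta_0,x)\le D\le\min(d,K)$, and a width $\gamma$ with $1/\gamma$ an integer. The choices $D=\min(d,D_k)$ and $D=\min(d,K)$ are always admissible.

Divide the data into halves $S^1,S^2$. On $S^1$, compute the pilot estimate $\hat\theta$ of Section 5 with $\delta=1/n$, and choose

$$\hat I\in\arg\min_{|I|=D}\ \sum_{i\in S^1}\big\|\hat\theta(x_I,X_{i,-I})-\hat\theta(x)\big\|. \tag{3}$$

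Cut each coordinate in $\hat I$ into intervals of length $\gamma$, and let $Q$ be the resulting box that contains $x$. The *certificate tree* estimate $\tilde\theta$ minimizes $\sum_{i\in S^2,\,X_i\in Q}\ell(Z_i;\theta)$ over $\Theta$. If $Q$ contains no point of $S^2$, the whole cube is used. This is a forest of type (a) with $B=r=1$.

## 4 Convergence Rates and Asymptotic Normality

We first show that $D_k$ limits every honest forest. The bound holds in plain regression, with no nuisance function.

**Theorem 4.1 (Lower Bound for Honest Forests).** For each $k$ and $\beta$ there are $d_k$, $n_0$ and $c>0$ such that the following holds for all $d\ge d_k$ and $n\ge n_0$. There are a function $\theta_0$ satisfying Assumption 2.2(4) and a set $\mathcal X_0$ of volume at least $c$ with this property. If $X$ is uniform and $Y=\theta_0(X)+\varepsilon$, where $\varepsilon$ is an independent uniform sign, then every forest satisfying Specification 1 has

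$$\mathbb E\Big[\Big(\sum_ia_iY_i-\theta_0(x)\Big)^2\Big]^{1/2}\ge c\,n^{-\beta/(2\beta+D_k)}\qquad\text{for all }x\in\mathcal X_0 .$$

The function is fixed before the forest is chosen, so knowing $\theta_0$ does not help the splitting rule. Because $\mathcal X_0$ has constant volume, the bound also applies to the integrated error.

**Theorem 4.2 (Error Bound).** The certificate tree satisfies

$$\mathbb E\big[\|\tilde\theta-\theta_0(x)\|^2\big]^{1/2}\le C\Big(\gamma^\beta+\frac1{\sqrt{n\gamma^D}}+\epsilon_n+\zeta\Big).$$

Take $k\ge2$, $d\geq d_k$, $D=D_k$ and $\gamma\asymp n^{-1/(2\beta+D_k)}$. The term $\epsilon_n$ is dominated whenever $\log d\le n^{(D_k-k)/(2\beta+D_k)}$. Throughout this range, provided $\zeta$ is also dominated, the two theorems show that **the optimal rate of honest forests is exactly $n^{-\beta/(2\beta+D_k)}$**.

For inference, let $N$ be the number of points of $S^2$ in $Q$. Let $\hat M$ and $\hat V$ be the averages of $\nabla_\theta\psi(Z_i;\tilde\theta)$ and $\psi(Z_i;\tilde\theta)\psi(Z_i;\tilde\theta)^\top$ over these points. Put $\hat\Sigma=\hat M^{-1}\hat V\hat M^{-1}/N$.

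**Theorem 4.3 (Asymptotic Normality).** Suppose in addition that $\nabla_\theta\psi$ is $L$-Lipschitz on $\Theta$ and that $\mathrm{Var}(\psi(Z;\theta_0(X))\mid X)\succeq\sigma I$. If $\gamma\to0$, $n\gamma^D\to\infty$ and $\sqrt{n\gamma^D}\,(\gamma^\beta+\epsilon_n+\zeta)\to0$, then

$$\hat\Sigma^{-1/2}\big(\tilde\theta-\theta_0(x)\big)\to_d\mathcal N(0,I_p).$$

The dimension, the target point and the distribution may all change with $n$. No minimum signal strength is required, and $\hat I$ need not be a true certificate.

## 5 Pilot Estimation: Cascade Lasso

We now construct the estimator used in (3). It also shows that the exponent $D_k$ is a limitation of forests.

**Cells.** Cut $[0,1]$ into $G\ge2$ equal intervals. Let $\bar x$ be the point obtained from $x$ by moving each coordinate to the midpoint of its interval. A *cell* $R=(S,z)$, of order $|S|\le k$, is the set $\{x:\bar x_S=z\}$. For $T\subseteq S$, let $R^{-T}$ be the larger cell obtained by dropping the constraints on $T$. Let $\mathsf A_T$ be the operator that integrates the coordinates in $T$ over $[0,1]^T$.

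Fix a grid point $o$ and define the anchored interaction coefficients (see Kuo et al., 2010)

$$\nu^0_R=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\theta_0(z_T,o_{-T}). \tag{4}$$

Call $R$ *active* if $\nu_R^0\ne0$, and put $M=4^K$.

**Lemma 5.1 (Cell Expansion).**

1. $\theta_0(\bar x)=\sum_R\nu^0_R\mathbf 1_R(x)$, and $\|\theta_0(x)-\theta_0(\bar x)\|\le KG^{-\beta}$.
2. Every point lies in at most $M$ active cells.
3. $\|\nu^0_R\|\le2^k$, and an active cell $(S,z)$ has $z_j\ne o_j$ for all $j\in S$.

The estimator proceeds in rounds. A round receives coefficients $\nu$ and a radius $A$, and aims to halve the coefficient error. Write $\theta_\nu=\sum_R\nu_R\mathbf 1_R$, and let $\mathrm{clip}_t$ be the projection onto the ball of radius $t$. The round uses $k+2$ fresh batches, each of size

$$N=\big\lceil G^k\lambda/(\eta A)^2\big\rceil,\qquad \lambda=\log\big(2n(1+dG)^k/\delta\big),$$

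where $\eta$ is a small constant.

**Step 1: local regressions, from large cells to small.** For $r=0,\dots,k$, take a fresh batch. For every cell $R=(S,z)$ of order $r$, define an offset and a weighted $\ell_1$ ball:

$$v_R=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\mathsf A_T\,\hat g_{R^{-T}},$$

$$\mathcal U_R=\Big\{\sum_{R'\subseteq R}w_{R'}\mathbf 1_{R'}:\ \sum_{R'\subseteq R}\|w_{R'}\|\frac{\mathrm{vol}\,R'}{\mathrm{vol}\,R}\le2^kMA\Big\}.$$

Then set

$$\hat u_R\in\arg\min_{u\in\mathcal U_R}\sum_{i:\,X_i\in R}\ell\big(Z_i;(\theta_\nu+v_R+u)(X_i)\big),\qquad \hat g_R=\mathrm{clip}_{MA}(v_R+\hat u_R).$$

**Step 2: back-substitution, from small cells to large.** On the last batch, compute the partial dependence values (Friedman, 2001) and the cell frequencies

$$\hat P(S,z)=\frac1N\sum_i\hat g_{(S,z)}(z,X_{i,-S}),\qquad \pi(R'\mid R)=\frac1N\sum_i\mathbf 1_{R'}(z,X_{i,-S}).$$

For $r=k,\dots,0$ and every $R=(S,z)$ of order $r$, put

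$$\hat H_R=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\hat P\big(S,(z_T,o_{S\setminus T})\big),\qquad \tilde e_R=\hat H_R-\sum_{R'\subsetneq R}\hat e_{R'}\,\pi(R'\mid R),$$

$$\hat e_R=\tilde e_R\,\mathbf 1\{\|\tilde e_R\|>\tau_r\},\qquad \tau_r=\tfrac A4(4M)^{-r}.$$

**The estimator.** Start from $\nu=0$ and $A=2^k$. After each round, replace $\nu$ by $\nu+\hat e$ and $A$ by $A/2$. Stop when too few observations remain for another round. The output is

$$\hat\theta=\sum_{\text{rounds}}\mathrm{clip}_{2MA}\Big(\sum_R\hat e_R\mathbf 1_R\Big).$$

Restarting an $\ell_1$ method with a shrinking radius is a known device in stochastic optimization (Agarwal et al., 2012). Here the offsets and the back-substitution are what turn mean-square guarantees into a uniform one.

**Theorem 5.2 (Uniform Error Bound).** Let $\delta\le1/2$, $\Lambda=\log(dn/\delta)\le n$ and $G=1+\lceil(n/\Lambda)^{1/(2\beta+k)}\rceil$. For a sufficiently small constant $\eta$, with probability at least $1-\delta$,

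$$\sup_{x\in[0,1]^d}\|\hat\theta(x)-\theta_0(x)\|\le C\big((\Lambda/n)^{\beta/(2\beta+k)}+\zeta\big).$$

The procedure does not need to know $\zeta$. It has $O(\log n)$ rounds, each with at most $(1+dG)^k$ convex programs of polynomial size. Inverse-polynomial optimization accuracy suffices in the proof, so the running time is polynomial in $n$ and $d$ for fixed $k$.

**Theorem 5.3 (Minimax Optimality).** Let $d\ge k$, let $X$ be uniform, and let $Y\in\{\pm1\}$ have conditional mean $\theta_0(X)$. There is $c=c(k,\beta)>0$ such that every estimator has sup-norm error at least $c\,\epsilon_n$ with probability at least $c$, for some $\theta_0$ satisfying Assumption 2.2(4).

## 6 Heterogeneous Treatment Effects

Consider a binary treatment $T$, an outcome $Y\in[0,1]$ and covariates $(X,W)\in[0,1]^{d'}$. Let $g_t=\Pr(T=t\mid X,W)$ and $q_t=\mathbb E[Y\mid T=t,X,W]$. Under unconfoundedness, the conditional average treatment effect is $\theta_0(x)=\mathbb E[q_1-q_0\mid X=x]$. We use the doubly robust score

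$$\psi=\theta-\big(\hat Y^{(1)}-\hat Y^{(0)}\big),\qquad \hat Y^{(t)}=\hat q_t+\frac{\mathbf 1\{T=t\}(Y-\hat q_t)}{\hat g_t},$$

truncated at a level that it does not reach on $\Theta$. The nuisances are fitted by the Cascade Lasso on a separate sample of size $n$.

**Corollary 6.1 (Accuracy for Binary Treatments).** Suppose that $(X,W)$ satisfies Assumption 2.2(5), that $\log(d'n)=o(n)$, and that each $g_t$ is bounded below by a known positive constant. Suppose that $\theta_0$, $g_t$ and $q_t$ are 1-Lipschitz in each coordinate and are locally $k$-, $k_1$- and $k_2$-sparse, respectively. Put $r_j=(\log(d'n)/n)^{1/(2+j)}$. With probability $1-O(1/n)$,

$$\zeta=O(r_{k_1}r_{k_2}),\qquad \sup_x|\hat\theta(x)-\theta_0(x)|=O(r_k+r_{k_1}r_{k_2}).$$

In particular, the rate is $r_k$ whenever $k_1,k_2\le2k+2$.

No function in this corollary is assumed to be linear or logistic. The features and the controls may both far outnumber the observations. Inserting the bound on $\zeta$ into Theorem 4.3 gives pointwise confidence intervals.

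## A Structure of Locally Sparse Functions

### A.1 Proof of Theorem 3.2: Certificate Size

**Upper bound.** The argument is a topological version of the folklore bound for unambiguous DNFs (Balodis et al., 2021, Fact 1).

Call coordinate $j$ *essential* at $x$ if there is no box neighborhood of $x$ on which $f$ is independent of that coordinate. Let $S(x)$ be the set of essential coordinates. On a small box around $x$, $f$ is a function of the coordinates in $S(x)$. Hence $f$ is locally $k$-sparse if and only if $|S(x)|\le k$ for all $x$. Each set $\{x:j\in S(x)\}$ is closed.

We induct on $k$. If $k=0$, then $f$ is locally constant and hence constant. If no point has $k$ essential coordinates, the induction hypothesis applies directly. Otherwise, take $y$ such that $S=S(y)$ has size $k$.

We claim that $S(x)=S$ on the whole fiber $\{x:x_S=y_S\}$. The set of points of the fiber with $S(x)\supseteq S$ is closed and contains $y$. At any such point $S(x)=S$, so $f$ is a function of the coordinates in $S$ on a box around $x$. All points of the fiber in that box therefore have the same essential set. The set is thus also open in the fiber. Since the fiber is connected, the claim follows.

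Now let $y'$ be any point with $|S(y')|=k$. If $S(y')$ were disjoint from $S$, the fibers of $y$ and $y'$ would meet at a point with $2k$ essential coordinates. So $S(y')$ intersects $S$.

It follows that $|S(x)\setminus S|\le k-1$ for every $x$. After we read and fix the coordinates in $S$, the function of the remaining coordinates is locally $(k-1)$-sparse. In total, at most $k+(k-1)+\dots+1=K$ coordinates are read. Those read on input $x$ form a certificate at $x$.

**Lower bound.** An unambiguous DNF of width $k$ is a list of partial $0/1$ assignments, called terms, each of size at most $k$, any two of which disagree on some variable. With $u_0,u_1$ as in Section 3, define

$$f(x)=\sum_{\text{terms }\omega}\ \prod_{j\in\mathrm{dom}\,\omega}u_{\omega_j}(x_j).$$

The summands have disjoint closed supports, so $f$ is locally $k$-sparse. On $\{0,1\}^d$, it is the indicator that some term is satisfied. In both examples below, $f(0)=0$.

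First, place $2k-1$ variables on a cycle. Term $i$ sets variable $i$ to one and the next $k-1$ variables to zero. Of any two variables, one is at most $k-1$ steps after the other, so the DNF is unambiguous. Every unit vector satisfies a term. Hence $\mathrm{cert}(f,0)=2k-1$.

The quadratic example is due to Pabbaraju (2026); see also Ambainis et al. (2026). We give the argument for completeness. Let $t=\lfloor k/9\rfloor\ge1$, and take $t$ blocks of $2t$ variables. Give block $j$ an infinite list $P_j$ of independent uniform elements of $[2t]$. For $H\subseteq[2t]$ of size $t$, let $\iota_j(H)$ be the first position at which $P_j$ takes a value in $H$. By Hoeffding's inequality,

$$\Pr\Big(\sum_j\iota_j(H)>7t\Big)=\Pr\big(\mathrm{Bin}(7t,\tfrac12)<t\big)\le e^{-25t/14}<4^{-t}.$$

We can therefore fix lists with $\sum_j\iota_j(H)\le7t$ for all $H$.

Term $(i,H)$ sets block $i$ equal to the indicator of $H$. In each block $j\neq i$, it sets to zero the variables named by the first $\iota_j(H)$ entries of $P_i$. Its width is at most $9t\le k$.

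Distinct terms with the same $i$ disagree on block $i$. For terms $(i,H)$ and $(j,H')$ with $i\ne j$, assume by symmetry that $\iota_i(H')\le\iota_j(H)$. The first term then sets an element of $H'$ in block $j$ to zero, so the two disagree.

Finally, a certificate at $0$ must intersect every $t$-subset of every block. Its size is therefore at least $t(t+1)$. ∎

### A.2 Proof of Lemma 5.1: Cell Expansion

Define (4) for sets $S$ of any size. Möbius inversion gives $\theta_0(\bar x)=\sum_S\nu^0_{(S,\bar x_S)}$.

The expression (4) is a mixed difference over a box in the coordinates $S$, and mixed differences add when a box is subdivided. By compactness, we can subdivide until each piece lies in a neighborhood where $\theta_0$ depends on at most $k$ coordinates. If $|S|>k$, every piece contributes zero. This proves the expansion.

If $I$ is a certificate at $x$ of size at most $K$, then $\theta_0(x)=\theta_0(x_I,\bar x_{-I})$. Changing the coordinates in $I$ one at a time gives the approximation bound.

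For part 2, restrict $\theta_0$ to $\prod_j\{o_j,\bar x_j\}$. On this set, the evaluation procedure of Theorem 3.2 has at most $2^K$ execution paths. The restriction is therefore a sum of at most $2^K$ functions, each depending on at most $K$ coordinates. The coefficient $\nu^0_{(S,\bar x_S)}$ vanishes unless $S$ is contained in one of these coordinate sets, which leaves at most $4^K$ choices of $S$.

Part 3 is immediate from (4). ∎

## B Estimation Error and Normality of Forests

### B.1 Proof of Theorem 4.1: Lower Bound

**Proof outline.** We tile the cube with small copies of a function that has a large certificate. A leaf that is narrow in fewer than $D_k$ directions has a positive bias, which averaging cannot cancel. All other leaves lie in one small set, so putting weight on them creates variance.

**The hard function.** Put $D=D_k$. Choose a locally $k$-sparse $f$ and a point $x^*$, in some dimension $d_k$, with $\mathrm{cert}(f,x^*)=D$. All objects constructed below depend only on the first $d_k$ coordinates. For each $I\subseteq[d_k]$ with $|I|<D$, choose $y^I$ with $y^I_I=x^*_I$ and $f(y^I)\ne f(x^*)$.

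Take $0=t_0<\dots<t_J=1$ containing all coordinates of $x^*$ and of the points $y^I$. Make the mesh so fine that $f$ depends on at most $k$ coordinates on each closed grid box. Extend $t_a$ to $a\in\mathbb Z$ by $t_{-a}=t_a=t_{a+2J}$, and set

$$F(a)=\mathbf 1\{f(t_{a_1},\dots,t_{a_{d_k}})\ne f(x^*)\},\qquad a\in\mathbb Z^{d_k}.$$

On the vertices of each unit lattice cube, $F$ depends on at most $k$ coordinates.

Let $u(s)=\min\{1,(3/2-2|s|)_+\}$. It equals one on $[-\frac14,\frac14]$ and vanishes outside $[-\frac34,\frac34]$, and its integer translates sum to one. For $\gamma\le1/(2J)$, define

$$\theta_0(y)=\frac{\gamma^\beta}2\sum_aF(a)\prod_{j\le d_k}u(y_j/\gamma-a_j).$$

Near any point, only the vertices of one lattice cube contribute, and the coordinates that $F$ ignores there sum out. So $\theta_0$ is locally $k$-sparse. It takes values in $[0,\gamma^\beta/2]$. Changing one coordinate by $s$ changes it by at most $\frac12\gamma^\beta\min(1,2|s|/\gamma)\le|s|^\beta$.

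Let $\mathcal X_0$ consist of the points $x$ such that, for each $j\le d_k$, the number $x_j/\gamma$ is within $1/8$ of an integer $a$ with $t_a=x_j^*$. Its volume is at least $c_0=(16J)^{-d_k}$, and $\theta_0=0$ on it.

**Boxes around the target.** Fix $x\in\mathcal X_0$ and put

$$U=\{y:\ |y_j-x_j|\le2J\gamma\text{ for at least }D\text{ indices }j\le d_k\},\qquad V=\{\theta_0=\gamma^\beta/2\}.$$

Then $\mathrm{vol}\,U\le C\gamma^D$. We claim that every box $Q\ni x$ with $Q\not\subseteq U$ satisfies

$$\mathrm{vol}(Q\cap V)\ge c_0\,\mathrm{vol}\,Q. \tag{5}$$

Let $I$ be the set of $j\le d_k$ for which side $j$ of $Q$ has length at most $2J\gamma$. Since $Q\not\subseteq U$, we have $|I|<D$. Let $E_j$ be the set of $s$ such that $s/\gamma$ is within $1/4$ of an integer $a$ with $t_a=y^I_j$. Any point whose $j$th coordinate lies in $E_j$ for all $j\le d_k$ belongs to $V$.

If $j\notin I$, side $j$ is longer than the period $2J\gamma$, so $E_j$ covers at least a fraction $1/(8J)$ of it. If $j\in I$, then $E_j\supseteq[x_j-\gamma/8,x_j+\gamma/8]$, which covers at least a fraction $1/(16J)$ of the side. Multiplying these fractions proves (5).

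**Weights.** We next show that every tree satisfies

$$\mathbb E\sum_ia_{ib}\mathbf 1_V(X_i)\ \ge\ \frac{c_0}8\Big(\mathbb E\sum_ia_{ib}\mathbf 1_{U^c}(X_i)-\frac1n\Big). \tag{6}$$

*Type (a).* Condition on the boxes $Q_1\subseteq Q_2\subseteq\cdots$ and fix $i\in S_b^2$. With the other points held fixed, $a_{ib}$ depends on $X_i$ only through the smallest box that contains it. If $a_{ib}>0$ and $X_i$ is moved into a smaller box, then $X_i$ remains in the leaf and the number of points in the leaf does not increase. Hence

$$\mathbb E[a_{ib}\mid X_i=y]=\sum_l\omega_l\mathbf 1_{Q_l}(y)\qquad\text{with all }\omega_l\ge0.$$

By (5), each box has $\mathrm{vol}(Q_l\cap V)\ge c_0\,\mathrm{vol}(Q_l\setminus U)$. Summing over $l$ and $i$ gives (6).

*Type (b).* Let $s=|S_b^2|$, and let $\#E$ count the points of $S_b^2$ in $E$. The classes $\{Q\}$ and $\{Q\cap V\}$, with $Q$ ranging over boxes, have VC dimension at most $2d$. By the relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-1/n$ every set $E$ in these classes satisfies

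$$\tfrac12s\,\mathrm{vol}\,E-C_1d\log n\le\#E\le2s\,\mathrm{vol}\,E+C_1d\log n,$$

for an absolute constant $C_1$. Take $C_k=10C_1/c_0$ in Specification 1. On this event, (5) implies $\#(Q\cap V)\ge c_0\,\#Q/8$ for every admissible leaf $Q\not\subseteq U$. This gives (6).

**Bias or variance.** Write

$$\sum_ia_iY_i=\sum_ia_i\theta_0(X_i)+\Xi,\qquad \Xi=\sum_ia_i\varepsilon_i,$$

and let $\alpha=\mathbb E\sum_ia_i\mathbf 1_U(X_i)$. By honesty, $a_i$ is not a function of $\varepsilon_i$, although it may depend on the other noise variables. Therefore

$$\mathbb E\,\Xi=0,\qquad \mathbb E\Big[\Xi\sum_j\varepsilon_j\mathbf 1_U(X_j)\Big]=\alpha .$$

The Cauchy–Schwarz inequality gives $\mathbb E\,\Xi^2\ge\alpha^2/(n\,\mathrm{vol}\,U)$. Choose $\gamma=c_1n^{-1/(2\beta+D)}$, with $c_1$ small enough that $n\gamma^{2\beta}\,\mathrm{vol}\,U\le1/4$.

If $\alpha\ge1/2$, then $(\mathbb E\,\Xi^2)^{1/2}\ge\gamma^\beta$. Since $0\le\sum_ia_i\theta_0(X_i)\le\gamma^\beta/2$ and $\theta_0(x)=0$, the root mean squared error is at least $\gamma^\beta/2$.

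If $\alpha<1/2$, average (6) over the trees and use $\theta_0\ge0$. The bias is then at least $\frac{c_0}{16}\gamma^\beta(\frac12-\frac1n)$. ∎

### B.2 Proof of Theorem 4.2: Error Bound

Let $\Gamma(I)=\mathbb E\|\theta_0(x_I,X_{-I})-\theta_0(x)\|$, and let $\Gamma_n(I)$ be its empirical version on $S^1$. Some $I^*$ of size $D$ is a certificate, so $\Gamma_n(I^*)=0$. The definition (3) then gives

$$\Gamma_n(\hat I)\le4\sup_y\|\hat\theta(y)-\theta_0(y)\|.$$

Apply Theorem 5.2, and apply Hoeffding's inequality to the at most $d^D$ sets $I$. With probability at least $1-2/n$, we obtain $\Gamma(\hat I)\le C(\epsilon_n+\zeta)$.

Condition on an $S^1$ for which this holds. By (2), $\Pr(X\in Q)\asymp\gamma^D$ and

$$\mathbb E\big[\|\theta_0(X)-\theta_0(x)\|\ \big|\ X\in Q\big]\le D\gamma^\beta+\kappa^{2D}\,\Gamma(\hat I). \tag{7}$$

Put $m_Q(\theta)=\mathbb E[\psi(Z;\theta)\mid X\in Q]$. Since $\psi$ is Lipschitz, (7) implies

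$$\|m_Q(\theta_0(x))\|\le C(\gamma^\beta+\epsilon_n+\zeta). \tag{8}$$

Given $N\ge1$, the observations in the leaf are i.i.d. from the conditional law on $Q$. Let $\Psi(\theta)$ be their average score. Optimality of $\tilde\theta$ gives $\langle\Psi(\tilde\theta),\tilde\theta-\theta_0(x)\rangle\le0$. Combined with strong convexity, this yields

$$\sigma\|\tilde\theta-\theta_0(x)\|\le\sup_{\theta\in\Theta}\|\Psi(\theta)-m_Q(\theta)\|+\|m_Q(\theta_0(x))\|.$$

The scores form a bounded Lipschitz family with a $p$-dimensional parameter, so their uniform entropy integral is bounded. The supremum therefore has second moment at most $C/N$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).

Finally, $N$ is binomial, so $\mathbb E[1/(N+1)]\le C/(n\gamma^D)$. The error is at most $3$ when $N=0$ or the event for $S^1$ fails. Combining these bounds proves the theorem. ∎

### B.3 Proof of Theorem 4.3: Asymptotic Normality

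Keep the conditioning and notation of B.2. We have $N/\mathbb EN\to1$ in probability and $\tilde\theta-\theta_0(x)=O_P(N^{-1/2})$. With probability tending to one, $\tilde\theta$ is interior to $\Theta$, so $\Psi(\tilde\theta)=0$.

Let $M_Q=\nabla m_Q(\theta_0(x))$ and $V_Q=\mathrm{Var}(\psi(Z;\theta_0(x))\mid X\in Q)$. Both are bounded. Curvature gives $M_Q\succeq\sigma I$. The variance assumption and (7) give $V_Q\succeq(\sigma-o(1))I$.

Since $\nabla_\theta\psi$ is bounded and Lipschitz, Taylor's theorem and Chebyshev's inequality yield

$$0=\Psi(\theta_0(x))+(M_Q+o_P(1))(\tilde\theta-\theta_0(x)),$$

together with $\hat M-M_Q=o_P(1)$ and $\hat V-V_Q=o_P(1)$. By (8), $\sqrt N\,m_Q(\theta_0(x))\to0$ in probability.

Conditionally on $N$, the scores are bounded and i.i.d. The Lindeberg theorem therefore gives $\sqrt N\,V_Q^{-1/2}\Psi(\theta_0(x))\to_d\mathcal N(0,I_p)$. This holds along every sequence of samples $S^1$ in the event of B.2, whose probability tends to one. Slutsky's theorem completes the proof. ∎

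## C Omitted Proofs from Section 5

Call $\nu$ *$A$-accurate* if it vanishes on inactive cells and $\|\nu_R-\nu_R^0\|\le A$ for all $R$.

**Lemma C.1 (One Round).** There is a constant $\eta\le2^{-k}$ for which the following holds. Suppose that $\nu$ is $A$-accurate, $A\le2^k$ and $\max(G^{-\beta},\zeta)\le\eta A$. Then $\nu+\hat e$ is $(A/2)$-accurate with probability at least $1-\delta/n$.

*Proof.* The constants $C$ in this proof do not depend on $\eta$. Put $e=\nu^0-\nu$, and define the residual

$$g(x)=\theta_0(\bar x)-\theta_\nu(x)=\sum_{|T|\le k}g_T(x),\qquad g_T(x)=e_{(T,\bar x_T)}.$$

Lemma 5.1 gives $\sum_T\|g_T(x)\|\le MA$ for all $x$. Write $\epsilon=\sqrt{G^k\lambda/N}$, so that $\epsilon\le\eta A\le1$. Also define

$$\|F\|_R^2=\frac1{\mathrm{vol}\,R}\int_R\|F\|^2\mu,\qquad \rho_r=\max_{R\text{ of order}\,\le r}\|\hat g_R-g\|_R,\qquad\rho_{-1}=0.$$

**The residual on a cell.** Fix $R=(S,z)$ of order $r$. Let $\Pi=\prod_{j\in S}(\mathrm{Id}-\mathsf A_{\{j\}})$. Expanding the product gives $g=u^*+v^*$, where

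$$u^*=\Pi g,\qquad v^*=\sum_{\emptyset\ne T\subseteq S}(-1)^{|T|+1}\mathsf A_Tg.$$

The function $\Pi g_T$ depends only on $\bar x_T$, and it vanishes unless $T\supseteq S$. Moreover, $\sum_T\|\Pi g_T(x)\|\le2^kMA$ for every $x$. Integrating this inequality over $R$ shows that the restriction of $u^*$ to $R$ belongs to $\mathcal U_R$.

Jensen's inequality and Assumption 2.2(5) give $\|\mathsf A_TF\|_R^2\le\kappa^{|T|}\|F\|^2_{R^{-T}}$ for $T\subseteq S$. Hence

$$\|v_R-v^*\|_R\le C\rho_{r-1}. \tag{9}$$

**Sampling error.** Condition on the earlier batches, so that $\theta_\nu$ and $v_R$ are fixed. For $u\in\mathcal U_R$, put

$$F_u(Z)=\frac{\mathbf 1_R(X)}{\mathrm{vol}\,R}\Big\{\ell\big(Z;(\theta_\nu+v_R+u)(X)\big)-\ell\big(Z;(\theta_\nu+v_R)(X)\big)\Big\},$$

and let $\mathcal E=\sup_u|N^{-1}\sum_iF_u(Z_i)-\mathbb EF_u|$.

The function $u/\mathrm{vol}\,R$ is a combination of the functions $\mathbf 1_{R'}/\mathrm{vol}\,R'$, with coefficient norms summing to at most $CA$. Each of these functions is bounded by $G^k$ and has second moment at most $\kappa^kG^k$. Since $\ell$ is $L$-Lipschitz,

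$$|F_u|\le CAG^k,\qquad \mathbb EF_u^2\le CA^2G^k.$$

We symmetrize and apply the vector contraction inequality of Maurer (2016). It states that, for $L$-Lipschitz functions $\varphi_i$, independent signs $\varepsilon_i$ and independent sign vectors $\boldsymbol\varepsilon_i$,

$$\mathbb E\sup_u\sum_i\varepsilon_i\varphi_i(u(X_i))\le\sqrt2L\,\mathbb E\sup_u\sum_i\langle\boldsymbol\varepsilon_i,u(X_i)\rangle.$$

There are at most $(1+dG)^k$ cells, so Bernstein's maximal inequality gives

$$\mathbb E\,\mathcal E\le CA\ \mathbb E\max_{R'}\Big\|\frac1N\sum_i\boldsymbol\varepsilon_i\frac{\mathbf 1_{R'}(X_i)}{\mathrm{vol}\,R'}\Big\|\le CA(\epsilon+\epsilon^2).$$

For a class bounded by $\bar F$ with variances at most $s^2$, Talagrand's inequality (Bousquet, 2002) gives

$$\mathcal E\le2\,\mathbb E\,\mathcal E+C\big(s\sqrt{\lambda/N}+\bar F\lambda/N\big)$$

with probability at least $1-e^{-\lambda}$. With that probability, therefore, $\mathcal E\le CA\epsilon$.

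**Error of the local regression.** Define

$$\mathcal B(x;w)=\mathcal L(x;\theta_0(x)+w)-\mathcal L(x;\theta_0(x))-\langle m(x;\theta_0(x)),w\rangle .$$

Convexity, curvature and the Lipschitz score imply

$$\tfrac\sigma2\min(\|w\|,1)^2\le\mathcal B(x;w)\le\tfrac L2\|w\|^2.$$

Let $\Delta_u=\theta_\nu+v_R+u-\theta_0$. Since $u^*$ is feasible, the population objective at $\hat u_R$ exceeds that at $u^*$ by at most $2\mathcal E$. The terms linear in $m$ differ by at most

$$\frac{\zeta}{\mathrm{vol}\,R}\int_R\|\hat u_R-u^*\|\,\mu\le CA\zeta.$$

Also $\Delta_{u^*}(x)=(v_R-v^*)(x)+\theta_0(\bar x)-\theta_0(x)$. Using (9), we obtain

$$\big\|\min(\|\Delta_{\hat u_R}\|,1)\big\|_R^2\le C\big(\rho_{r-1}^2+G^{-2\beta}+A\epsilon+A\zeta\big)\le C(\rho_{r-1}^2+\eta A^2).$$

Because $\|g\|\le MA$ and $A\le2^k$, clipping gives the pointwise bound

$$\|\hat g_R-g\|\le C\min(\|\Delta_{\hat u_R}\|,1)+KG^{-\beta}.$$

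So if the sampling bound holds for all cells, then $\rho_r^2\le C(\rho_{r-1}^2+\eta A^2)$ for each $r$. Iterating gives $\rho_k\le C\sqrt\eta\,A$.

**Recovering the coefficients.** Define $P$ and $H$ as $\hat P$ and $\hat H$ are defined, with $g$ in place of each $\hat g_R$. The function $\hat g_R-g$ depends only on $\bar x$ and is bounded by $2MA$. By (2) and the Cauchy–Schwarz inequality,

$$\mathbb E_X\|(\hat g_R-g)(z,X_{-S})\|\le C\rho_k.$$

Hoeffding's inequality on the last batch gives $\|\hat P(R)-P(R)\|\le C\sqrt\eta\,A$ with probability at least $1-e^{-\lambda}$ for each cell. We choose $\eta$ small enough that these bounds imply

$$\|\hat H_R-H_R\|\le\tau_k/2\qquad\text{for all }R.$$

Next, we claim that

$$H_R=e_R+\sum_{R'\subsetneq R}e_{R'}\,\pi(R'\mid R). \tag{10}$$

Only active cells $R'=(S',z')$ contribute to $g$. The mixed difference in $S$ annihilates $\mathbf 1_{R'}$ unless $S\subseteq S'$. In that case, Lemma 5.1(3) shows that only the term $T=S$ can be nonzero, and it is nonzero only if $R'\subseteq R$. This proves (10). By Lemma 5.1(2), the frequencies $\pi(R'\mid R)$ of active cells sum to at most $M$.

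We now induct downward on $r$. Suppose that on cells of order above $r$, the vector $\hat e$ vanishes wherever $e$ does and has error at most $2\tau_{r+1}$. This is vacuous for $r=k$. By (10), every $R$ of order $r$ satisfies

$$\|\tilde e_R-e_R\|\le\tau_k/2+2M\tau_{r+1}\le\tau_r.$$

After thresholding, $\hat e_R=0$ if $e_R=0$, and $\|\hat e_R-e_R\|\le2\tau_r\le A/2$ in every case. This completes the induction and shows that $\nu+\hat e$ is $(A/2)$-accurate.

We used two events per cell. Their total failure probability is at most $2(1+dG)^ke^{-\lambda}=\delta/n$. ∎

**Proof of Theorem 5.2.** Round $t=0,1,\dots$ has radius $A_t=2^{k-t}$, and the initial vector $\nu=0$ is $A_0$-accurate. Let $t^*$ be the first $t$ such that either $\eta A_t<\max(G^{-\beta},\zeta)$ or round $t$ is not run.

By Lemma C.1, with probability at least $1-\delta$ all rounds before $t^*$ succeed. In each of them the increment has sup norm at most $3MA_t/2$, so clipping has no effect. Their sum is therefore within $MA_{t^*}+KG^{-\beta}$ of $\theta_0$. Whatever happens in the later rounds, clipping limits their total contribution to $4MA_{t^*}$.

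If round $t^*$ is run, then $A_{t^*}\le C(G^{-\beta}+\zeta)$. If it is not, the batch sizes grow geometrically and exceed the sample, so

$$n\le CG^k\lambda/(\eta A_{t^*})^2,\qquad\text{that is,}\qquad A_{t^*}\le C\sqrt{G^k\lambda/n}.$$

Since $\lambda\le C\Lambda$, the choice of $G$ gives the stated bound. ∎

**Proof of Theorem 5.3.** This is the standard bump construction. Take an integer $G\ge4$ with $G\asymp(n/\log(dn))^{1/(2\beta+k)}$, and take $\lfloor d/k\rfloor$ disjoint sets $S$ of $k$ coordinates. For each such $S$ and each cell $(S,z)$, consider

$$\theta(x)=c_2\,G^{-\beta}\prod_{j\in S}(1-2G|x_j-z_j|)_+,\qquad c_2\le1/2.$$

These functions satisfy Assumption 2.2(4), and any two are at sup distance at least $c_2G^{-\beta}$. The logarithm of their number is $\log(\lfloor d/k\rfloor G^k)$, which is at least a constant multiple of $\log(dn)$.

The Kullback–Leibler divergence from each sample law to the law with $\theta=0$ is at most

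$$n\,\mathbb E\,\theta(X)^2\le c_2^2\,nG^{-2\beta-k}\le Cc_2^2\log(dn).$$

For small $c_2$, this is at most $1/10$ of the logarithm of the number of hypotheses. Theorem 2.5 of Tsybakov (2009) then shows that any estimator has error at least $c_2G^{-\beta}/2$ with probability bounded away from zero, under one of these hypotheses or under $\theta=0$. ∎

## D Omitted Proof from Section 6

**Proof of Corollary 6.1.** Let $\phi$ be a Huber loss with a sufficiently large constant threshold. Apply Theorem 5.2 with features $(X,W)$ and $\delta=1/n$, using the loss $\phi(\theta-\mathbf 1\{T=t\})$ for $g_t$ and the loss $\mathbf 1\{T=t\}\phi(\theta-Y)$ for $q_t$. These problems have $\zeta=0$, and the lower bound on $g_t$ supplies curvature for the second. The sup-norm errors are thus $O(r_{k_1})$ and $O(r_{k_2})$. Projecting the estimates onto their known ranges does not increase these errors.

The pseudo-outcomes are then bounded, and

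$$\mathbb E\big[\hat Y^{(t)}\mid X,W\big]-q_t=\frac{(\hat q_t-q_t)(\hat g_t-g_t)}{\hat g_t}.$$

Hence the loss $\phi(\theta-\hat Y^{(1)}+\hat Y^{(0)})$ satisfies Assumption 2.2(1)–(3), with $\zeta=O(r_{k_1}r_{k_2})$. Integrating over $W$ shows that $X$ inherits Assumption 2.2(5). A final application of Theorem 5.2 gives the bound on $\hat\theta$. If $k_1,k_2\le2k+2$, then $r_{k_1}r_{k_2}\le r_k$. ∎
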